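# BLIND EXTRACTION OF A SPARSE COMPONENT WITH RANDOM SIGNS FROM DENSER ADVERSARIAL INTERFERENCE IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study blind source extraction from an invertible mixture of $n$ sources under a single stochastic assumption: the nonzero samples of the target have independent, uniformly random signs. Its support, its magnitudes and all the other sources may be chosen adversarially, before the signs are drawn. Let the sources be $b$-bit integer signals of length $N$, and fix $\beta>0$. Suppose that every nontrivial combination of the interferers has at least $1+\beta$ times as many nonzero samples as the target, and that this number exceeds a suitable polynomial in $n$, $b$ and $\log N$. We give a randomized algorithm, polynomial-time in real arithmetic, that with high probability returns a list containing the target exactly, up to scale. Whenever the $\ell_0$-norm is a contrast, this yields its global minimizer. For well-conditioned sources, a second version tolerates inverse-polynomial noise.

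**Index Terms**— Blind source extraction, dependent sources, $\ell_0$-norm, sparsest vector in a subspace, semirandom models.

## 1. INTRODUCTION

Blind source extraction (BSE) seeks one source signal, given only unknown linear mixtures of several [1]. When that source is sparse, a natural criterion is the number of nonzero samples of the output. Duarte et al. [2] showed that this criterion needs no independence: if the sparsity levels of the sources are far enough apart, the sparsest source is its global minimizer. They did not address how to find the minimizer. In general, the sparsest vector of a real subspace is NP-hard to approximate within any constant factor, under randomized reductions [3].

Efficient methods mostly rely on randomness in the interference. If the interferers span a random subspace, targets of constant density can be recovered [4–7]. Much less is known for an arbitrary subspace. Random sampling [8, 9] needs a target that is sparser than the interference by a factor of about $n$. The worst-case algorithm of [5] loses a factor $n^{1/3}$, and its output is sparse only in the $\ell_4/\ell_2$ sense. The dictionary learning guarantees of [10, 11] require random coefficients in every source. Likewise, the identifiability results for sign-symmetric and mean-independent sources [12, 13] constrain every source, and they assume genericity.

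Here we show that random signs in the target alone make the problem tractable at every constant sparsity gap, given polynomially many informative samples. The interferers may be active wherever the target is, may copy its envelope, and may vary over an exponential range of amplitudes. To our knowledge, no polynomial-time guarantee was available when both the interference and the support of the target are adversarial. The exponents depend on the gap and are large, so the result concerns tractability rather than practice.

Section 2 describes the model. Section 3 proves the main theorem and its noisy version. Section 4 gives an example, and Section 5 concludes.

## 2. PRELIMINARY OBSERVATIONS

Let $S\in\mathbb R^{n\times N}$, $n\ge2$, have rows $s_1,\dots,s_n$ and columns $s(t)$. We observe $X=AS$, where $A$ is unknown and invertible. An extracting vector $w$ gives the output $w^TX=g^TS$, with $g=A^Tw$. It *extracts* $s_1$ if $g$ is a nonzero multiple of $e_1$.

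We say that $s_1$ has **random signs** if $S$ is obtained from a fixed matrix by multiplying the entries of its first row by independent uniform signs. Let $k=\|s_1\|_0\ge1$. An instant $t$ is *active* if $s_1(t)\ne0$ and *silent* otherwise. Define

$$\Delta=\min_{g\neq0,\ g_1=0}\ \#\{t\text{ silent}: g^Ts(t)\ne0\}.\tag{1}$$

This quantity does not depend on the signs.

**Properties of $\Delta$.** If $\Delta=0$, some combination of the interferers can be added to $s_1$ without enlarging its support, so the $\ell_0$-norm cannot single out $s_1$. On the other hand, $\|g^TS\|_0\ge\Delta$ whenever $g$ is not a multiple of $e_1$. Hence the $\ell_0$-norm is a contrast for $s_1$ if $\Delta>k$. The conditions of [2, Theorem 2] imply $\Delta>k$, by the triangle inequality applied to the last nonzero coordinate of $g$. They also force $n\le1+\log_2N$, which $\Delta>k$ does not.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Running times refer to exact real arithmetic, in which real powers and Gaussian samples have unit cost and spectral decompositions have polynomial cost.

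## 3. BUILDING AN EXTRACTION ALGORITHM BASED ON SPARSITY

How large must $\Delta$ be for extraction to be efficient? Once it is polynomially large, any constant multiple of $k$ is enough.

**Theorem 1 (Exact extraction).** *For each $\beta\in(0,1]$ there are a constant $C$ and a randomized algorithm with the following property. Let $S$ have integer entries of modulus at most $2^b$, let $s_1$ have random signs, and put $q=n+b+\lceil\log_2N\rceil$. Suppose that*

$$\Delta\ge\beta k,\qquad \Delta\ge q^C.\tag{2}$$

*Given $X$ and $b$, the algorithm runs in time $Nq^C$ and returns at most $q^C$ nonzero vectors. With probability at least $1-2^{-q}$ over the signs and its own randomness, one of them extracts $s_1$.*

**Corollary 1 ($\ell_0$-norm minimization).** *In the same model, let $k'=\min\{\|g^TS\|_0: g\ne0,\ g_1=0\}$. If $k'\ge(1+\beta)k$ and $k'\ge2q^C/\beta$, the conclusion of Theorem 1 holds. On its success event, if the $\ell_0$-norm is a contrast for $s_1$, the listed vector with the sparsest output extracts $s_1$.*

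**Proof** We have $\Delta\ge k'-k\ge\max(\beta k,\beta k'/2)$. □

A list cannot be avoided in Theorem 1, since two identically distributed sources may both satisfy (2).

The proof uses the reflection that changes the sign of $s_1$. The data are nearly invariant under it, and the silent samples lie on its mirror. We collect vectors that are nearly in the mirror until its normal is determined. Each vector is computed from the earlier ones, so errors could grow by a polynomial factor at every step. Lemma 3 prevents this by cancelling the inherited error. We also contract the data within the mirror, until enough silent samples are so short that they cannot be active.

### 3.1. Normalization and symmetry

The case $k<\Delta/n$ is settled by random sampling [8]. Pick $n-1$ columns of $X$, each uniformly among those outside the span of the previous ones. If the previous picks are silent, (1) shows that the next is silent with probability at least $\Delta/(\Delta+k)\ge n/(n+1)$. So all picks are silent with probability at least $1/e$, and their normal vector then extracts $s_1$. The algorithm always includes $O(q)$ such trials. From now on, $k\ge\Delta/n$.

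**Conventions.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$. We write $x\lesssim y$, or $x=O^*(y)$, if $|x|\le q^{O(1)}y$. Put

$$\Lambda=q^{C_0},\qquad\eta=\Lambda^{-50}.$$

No exponent hidden in $\lesssim$ will depend on $C_0$. We choose $C_0$ much larger than all of them, and then $C$ much larger than $C_0$. By increasing $q$ to a constant if necessary, we may assume that $q$ is large and that $\log_2(1/\eta)\le q$.

The algorithm has two phases, with parameters

$$(\epsilon,\rho)=(\Lambda\eta,\Lambda^{-2})\ \text{ in Phase I},\qquad(\epsilon,\rho)=(\Lambda^4\eta,\Lambda^{-5})\ \text{ in Phase II}.$$

Set $\theta=\epsilon/\rho$ and $h=\rho\sqrt\theta$. In both phases,

$$\epsilon\rho=\eta/\Lambda,\qquad\theta^{5/4}\le\eta,\qquad\theta^{1/4}\le\Lambda^{-10},\qquad2\epsilon\le h\le\rho,\qquad 2h\epsilon\le\eta.\tag{3}$$

The algorithm maintains a matrix $W$ and the samples $x_t=Ds(t)$, where $D=WA$. Let $v$ be the unit vector with $\langle v,x_t\rangle=\alpha s_1(t)$ for some $\alpha>0$, and let $a=De_1/\alpha$. Then $\langle v,a\rangle=1$, and

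$$R=I-2av^T$$

changes the sign of $s_1$ in each sample. The vectors $v$ and $a$ are unknown. We first make $R$ almost orthogonal, using the Lewis-weight iteration of [14] with a small exponent.

**Lemma 1 (Normalization).** *With probability at least $1-2^{-q-2}$, one can compute $W$ such that $|a-v|\le\eta/2$ and the singular values of $D$ lie in $[2^{-3q^3},2^{3q^3}]$.*

**Proof** Put $p=q^{-2}$. For positive definite $Q$, let

$$\mathcal F(Q)=\sum_x(x^TQ^{-1}x)^{p/2-1}xx^T,$$

summed over the nonzero columns of $X$. This map preserves the semidefinite order and is homogeneous of degree $1-p/2$. It therefore contracts the complete metric

$$d_T(Q,Q')=\min\{r:e^{-r}Q\preceq Q'\preceq e^rQ\}$$

by the factor $1-p/2$. It also commutes with linear changes of coordinates.

Iterate from $Q_0=XX^T$. In source coordinates, $Q_0$ is a positive definite integer matrix of norm at most $2^{2q}$. Its eigenvalues are thus at least $2^{-2q^2}$, and $x^TQ_0^{-1}x\in[2^{-2q},1]$. Hence $d_T(Q_0,\mathcal F(Q_0))\le2q\ln2$, and all iterates stay within $4q^3\ln2$ of $Q_0$. After $O(q^3)$ iterations we have a matrix $Q$ within $\eta/20$ of the fixed point. Take $W=Q^{-1/2}$. The bound on $D$ follows.

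The expectation of $\mathcal F$ over the signs is also a contraction. By uniqueness, its fixed point $\bar Q$ is invariant under the sign change. Pass temporarily to coordinates $x_t=\bar Ds(t)$ in which $\bar Q=I$. The norms $|x_t|$ then do not depend on the signs, and taking traces gives $\sum_t|x_t|^p=n$.

Let $g$ be a unit vector. Any $n$ columns with $|g^Ts(t)|<2^{-q^2}$ have an integer determinant of modulus at most $n2^{-q^2+q(n-1)}<1$. So all such columns lie in one hyperplane. Every hyperplane misses at least $\min(k,\Delta)\ge\Delta/n$ columns. Taking for $g$ a top right singular vector of $\bar D$, we obtain $(\Delta/n)\|\bar D\|^p/2\le n$. Therefore

$$|x_t|^p\le4n^2/\Delta,\qquad\sum_t|x_t|^{2p}\le4n^3/\Delta.$$

Hoeffding's inequality, applied entrywise, now gives $d_T(\mathcal F(\bar Q),\bar Q)\le p\eta/40$ with the stated probability. By contraction, $d_T(Q,\bar Q)\le\eta/10$.

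In the coordinates defined by $W$ we thus have $\|\bar Q-I\|\le\eta/9$. The identity $R\bar Q=\bar QR^T$ gives $a=\bar Qv/\langle v,\bar Qv\rangle$, so $|a-v|\le\eta/2$. □

Put $\tau=2^{-3q^3}/4$, so that initially $\alpha\ge4\tau$. A sample is *live* if $|x_t|>\tau$ and *dead* otherwise. We write $\operatorname{avg}$ for the average over live samples, and $\bar x=x/|x|$. A state is *regular* if $|a-v|\le\eta$, all active samples are live, and the singular values of $D$ lie in $[2^{-2q^7},2^{2q^7}]$.

The algorithm also keeps a subspace $V$, with orthogonal projector $P$. **Lemmas 2–6 concern regular states with $\operatorname{dist}(v,V)\le\epsilon$.** Let $\bar v=Pv/|Pv|$, and let $J=I-2\bar v\bar v^T$ act on $V$.

A *tilt* is a linear map $E:\mathbb R^n\to V$ that vanishes on $V$. Define

$$u_E(x)=\frac{(P+E)x}{\nu_E(x)},\qquad\nu_E(x)=\big(|(P+E)x|^2+\rho^2|x|^2\big)^{1/2}.\tag{4}$$

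Then $|u_E|\le1$, and its first two derivatives in $E$ are $O(\rho^{-1})$ and $O(\rho^{-2})$. The unknown tilt

$$E_*=\bar v\,v^T(I-P)/|Pv|$$

repairs the error in $V$, in the sense that

$$|E_*|\le2\epsilon,\qquad\langle\bar v,(P+E_*)x\rangle=\langle v,x\rangle/|Pv|.\tag{5}$$

**Lemma 2 (Symmetry).** *With probability at least $1-2^{-q-2}$, the following holds for all such states and subspaces and all tilts $F$ with $|F|\le h$. For every polynomial $\phi$ of degree $O(1)$ with coefficients $O^*(1)$, and every unit vector $f\perp V$,*

$$\operatorname{avg}\phi(u_{E_*+F})=\operatorname{avg}\phi(Ju_{E_*+JF})+O^*(\eta),\tag{6}$$

$$\operatorname{avg}\langle f,\bar x\rangle u_{E_*+F}=J\operatorname{avg}\langle f,\bar x\rangle u_{E_*+JF}+O^*(\epsilon).\tag{7}$$

**Proof** Replace $P+E$ in (4) by an arbitrary matrix of operator norm at most 2, and let $m(x)$ be a monomial of bounded degree in $(u,\bar x)$. Fix this matrix and $D$. Then $\sum_{t\text{ active}}[m(x_t)-m(Rx_t)]$ has $k$ independent symmetric terms bounded by 2. Its modulus exceeds $\eta k/2$ with probability at most $2e^{-\eta^2k/32}$.

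Each term is $2^{O(q^7)}$-Lipschitz in the two matrices. A union bound over a net of size $2^{O(q^9)}$ therefore bounds all these sums by $\eta k$. Silent samples are fixed by $R$, and at least $k$ samples are live. So replacing $x$ by $Rx$ changes the left sides of (6) and (7) by $O^*(\eta)$.

By (5),

$$(P+E_*+F)Rx-J(P+E_*+JF)x=-2\langle v,x\rangle\Big[(P+E_*)a-\frac{\bar v}{|Pv|}+Fa\Big].$$

The component of $(P+E_*)a$ along $\bar v$ is $1/|Pv|$, and the rest has norm at most $|a-v|\le\eta$. Also $|Fa|\le h(\epsilon+\eta)\le\eta$. Finally, $|\langle v,x\rangle|\le|(P+E_*)x|\le2\nu_{E_*+JF}(x)$ and $|Rx|=(1+O(\eta))|x|$. Hence

$$u_{E_*+F}(Rx)=Ju_{E_*+JF}(x)+O(\eta),$$

which proves (6). Since $|\langle f,a\rangle|\le2\epsilon$, applying $R$ changes $\langle f,\bar x\rangle$ by $O(\epsilon)$. This proves (7). □

We fix signs for which Lemmas 1 and 2 hold. Note that the error in (6) involves neither $\epsilon$ nor $1/\rho$.

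### 3.2. Cancelling inherited errors

We will need $\lambda=\langle\bar v,M\bar v\rangle$ for many known symmetric matrices $M$ on $V$, extended by zero on $V^\perp$. All of them will satisfy

$$\|M\|\lesssim1,\qquad|MJ-JM|\lesssim\sqrt\theta.\tag{8}$$

Then $M\bar v=\lambda\bar v+O^*(\sqrt\theta)$, so $\lambda$ is close to an eigenvalue of $M$. Guessing these eigenvalues separately would cost exponential time. Instead we imitate gentle quantum measurement [15].

At the start, draw one uniform unit vector $z$, the *probe*. To *read* $M$, split its spectrum into clusters at all gaps larger than $\theta^{1/4}$. Choose a cluster, with spectral projector $\Pi$, with probability $|\Pi z|^2$. Replace $z$ by $\Pi z/|\Pi z|$, and return the least eigenvalue of the cluster.

The reading is *correct* if the cluster contains the eigenvalue nearest to $\lambda$. The other clusters are then at distance at least $\theta^{1/4}/2$ from $\lambda$. So a correct reading returns $\lambda+O^*(\theta^{1/4})$, and

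$$|\Pi\bar v-\bar v|\lesssim\theta^{1/4}.\tag{9}$$

Until Section 3.4, we assume that all readings are correct.

The next lemma removes the first-order effect of the unknown tilt, in the spirit of Neyman orthogonalization [16]. The correction depends on $\bar v$, but symmetry makes it readable.

**Lemma 3 (Cancellation).** *Let $\psi$ be a known $V$-valued function of the tilt whose first two derivatives are $O^*(\rho^{-1})$ and $O^*(\rho^{-2})$ for $|E|\le2h$. Suppose that*

$$\psi(E_*+JF)=J\psi(E_*+F)+O^*(\theta)\quad\text{for }|F|\le h.\tag{10}$$

*Let $(f_i)$ be an orthonormal basis of $V^\perp$, and define $L_iw=\psi'(0)[wf_i^T]$ for $w\in V$. At most $n$ readings give numbers $j_i=\langle\bar v,L_i\bar v\rangle+O^*(\theta^{1/4}/\rho)$. The vector $c=\psi(0)+\sum_ij_if_i$ satisfies*

$$|\langle c,v\rangle|\lesssim|\langle\bar v,\psi(E_*)\rangle|+\eta.$$

**Proof** For $|F|=1$, subtract (10) at $0$ from (10) at $hF$ and divide by $h$. This gives

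$$\psi'(E_*)[JF]=J\psi'(E_*)[F]+O^*(\theta/h+h/\rho^2).$$

The error is $O^*(\sqrt\theta/\rho)$, and replacing $E_*$ by $0$ costs only $O^*(\theta/\rho)$. Thus the symmetric part of $\rho L_i$ satisfies (8). Reading it and dividing by $\rho$ gives $j_i$.

Taylor's formula and the definition of $E_*$ yield

$$|Pv|\,\langle\bar v,\psi(E_*)\rangle=\langle v,\psi(0)\rangle+\sum_i\langle\bar v,L_i\bar v\rangle\langle f_i,v\rangle+O^*(\theta^2).$$

As $|\langle f_i,v\rangle|\le\epsilon$, the right side equals $\langle c,v\rangle+O^*(\theta^{5/4})$. Now use (3). □

### 3.3. Two ways of making progress

We first fix an even degree $\ell_0=\ell_0(\beta)\ge4$ with the following property. For every $d\ge2$ there is an even polynomial $\pi_d$ of degree at most $\ell_0$ such that:

- $\pi_d(0)=1$, and $0\le\pi_d\le O(d^{\ell_0})$ on $[-1,1]$;
- the mean of $\pi_d(u_1)$ over the unit sphere of $\mathbb R^d$ is at most $\beta/16$.

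To see that $\ell_0$ exists, normalize the Hermite sum $\sum_{i\le r}He_{2i}(0)He_{2i}(t)/(2i)!$ to equal 1 at zero. Its Gaussian mean square is $1/\sum_{i\le r}\binom{2i}{i}4^{-i}$, which tends to zero with $r$. The moments of $\sqrt d\,u_1$ converge to the Gaussian ones, so the square of this polynomial at $\sqrt d\,t$ serves for all large $d$. A high power of $1-t^2$ serves for the finitely many remaining $d$.

Call a live sample *flat* if $|Px|\le\ell_0\rho|x|$. Many flat samples provide a very accurate vector in the mirror.

**Lemma 4 (Squeezing direction).** *If at least a fraction $\beta/4$ of the live samples are flat, at most $n$ readings give a unit vector $c$ with*

$$|\langle c,v\rangle|\lesssim\eta/\Lambda,\qquad\operatorname{avg}\langle c,\bar x\rangle^2=\Omega(n^{-2}).$$

**Proof** Choose $f$ among the $f_i$ so that $\operatorname{avg}\mathbf 1_{\rm flat}\langle f,\bar x\rangle^2\ge\beta/(8n)$. Let $\psi(E)=\operatorname{avg}\langle f,\bar x\rangle u_E$. Relation (7) gives (10), and with $F=0$ it gives $|\langle\bar v,\psi(E_*)\rangle|\lesssim\epsilon$. Lemma 3 thus returns a vector $c_0$ with $|\langle c_0,v\rangle|\lesssim\epsilon$.

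Differentiating (4), we find

$$\rho\langle\bar v,L_i\bar v\rangle=\operatorname{avg}\omega\langle f,\bar x\rangle\langle f_i,\bar x\rangle,\qquad\omega=\frac{\rho|x|}{\nu_0}\big(1-\langle\bar v,u_0\rangle^2\big).$$

Here $(\rho|x|/\nu_0)^3\le\omega\le1$, so $\omega=\Omega(1)$ on flat samples. Consequently

$$\rho c_0=m+O^*(\rho),\qquad m=\operatorname{avg}\omega\langle f,\bar x\rangle(I-P)\bar x,$$

and $|m|\ge\langle f,m\rangle=\Omega(1/n)$. For $c=c_0/|c_0|$ we get $|\langle c,v\rangle|\lesssim\epsilon\rho=\eta/\Lambda$.

Moreover, $|m|^2=\operatorname{avg}\omega\langle f,\bar x\rangle\langle m,\bar x\rangle\le(\operatorname{avg}\langle m,\bar x\rangle^2)^{1/2}$. Since $c=m/|m|+O^*(\rho)$, the second claim follows. □

When few samples are flat, sparsity shows up in the moments of $u$. For even $\ell$ with $2\le\ell\le\ell_0$, let $T_\ell(E)$ be the orthogonal projection of

$$\operatorname{avg}|u_E|^{\ell_0-\ell}u_E^{\otimes\ell}$$

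onto the traceless symmetric tensors on $V$.

**Lemma 5 (Anisotropy).** *If $d=\dim V\ge2$ and at least a fraction $\beta/4$ of the live samples are silent and not flat, then $\max_\ell|T_\ell(0)|\gtrsim1$.*

**Proof** On the unit sphere of $V$, expand in spherical harmonics:

$$\pi_d(\langle\bar v,u\rangle)=\bar\pi+\sum_\ell\langle\Theta_\ell,u^{\otimes\ell}\rangle,$$

with $\Theta_\ell$ symmetric and traceless and $\bar\pi\le\beta/16$. The terms are orthogonal, and the term of degree $\ell$ has mean square $\ell!\,|\Theta_\ell|^2/[d(d+2)\cdots(d+2\ell-2)]$. Hence $|\Theta_\ell|\lesssim1$.

Take $u=u_{E_*}(x)$ for a silent sample that is not flat. By (5), $\langle\bar v,u\rangle=0$ and $|(P+E_*)x|\ge(\ell_0-1)\rho|x|$, so $|u|^{\ell_0}\ge1/2$. Averaging the expansion at $u/|u|$ over all live samples, with weight $|u|^{\ell_0}$, gives

$$\sum_\ell\langle\Theta_\ell,T_\ell(E_*)\rangle\ge\beta/8-\beta/16.$$

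Finally, $T_\ell(0)=T_\ell(E_*)+O^*(\theta)$. □

**Lemma 6 (Cut or locate).** *In Phase I, suppose that $|T_\ell(0)|\gtrsim1$. One of the following procedures applies, and the data determine which.*

*(a) At most $n+1$ readings give a vector $c$ with $|Pc|=1$, $|c|\le\Lambda^3$ and $|\langle c,v\rangle|\lesssim\eta$.*

*(b) Without readings, one obtains a unit vector $w$ such that $|w-v|\le\Lambda^4\eta/2$ with probability at least $\eta^{O(1)}$.*

**Proof** For a symmetric tensor $T$ of even order $\ell$ on $V$, let $B_\mu$ be the matrices obtained by fixing its last $\ell-2$ indices in an orthonormal basis. Define

$$H=\sum_\mu B_\mu^2,\qquad\Gamma(Y)=\sum_\mu\langle B_\mu,Y\rangle B_\mu,$$

where $\Gamma$ acts on symmetric matrices. Neither depends on the basis.

Suppose first that $T$ is $J$-invariant. Then $H$ commutes with $J$, and $\Gamma$ commutes with $Y\mapsto JYJ$. Call $Y$ *odd* if $JYJ=-Y$. We claim that

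$$\|\Gamma|_{\rm odd}\|\le2\|H\|,\qquad\sum_\mu\langle\bar v,B_\mu\bar v\rangle^2\ge\frac{\langle\bar v,H\bar v\rangle}{\ell-1}.\tag{11}$$

Indeed, a unit odd matrix is $Y=(\bar vy^T+y\bar v^T)/\sqrt2$ for a unit vector $y\perp\bar v$, and $\langle Y,\Gamma Y\rangle=2\sum_\mu\langle y,B_\mu\bar v\rangle^2\le2\langle\bar v,H\bar v\rangle$. For the second bound, take $\bar v$ as the first basis vector. Then $\langle\bar v,H\bar v\rangle$ is the sum of the squared entries of $T$ with first index 1. By invariance, each nonzero such entry has another index equal to 1, in one of $\ell-1$ positions. Each position accounts for $\sum_\mu\langle\bar v,B_\mu\bar v\rangle^2$.

Now let $T(E)$ be $T_\ell(E)$ multiplied by the constant, of size $O^*(1)$, that makes $\|H(0)\|=1$. By (6), $T(E_*+JF)$ is within $O^*(\eta)$ of the image of $T(E_*+F)$ under $J$. In particular, there is a $J$-invariant tensor $T^\circ$ with

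$$T(E_*)=T^\circ+O^*(\eta),\qquad T(0)=T^\circ+O^*(\theta).\tag{12}$$

*Case (a): $\lambda_{\min}(H(0))\le1/2$ or $\|\Gamma(0)\|\ge5$.* In the first situation, put $M(E)=H(E)$. Otherwise, let $Y_0$ be a unit top eigenvector of $\Gamma(0)$, and put

$$M(E)=\big(\Gamma(E)/\|\Gamma(0)\|\big)^qY_0.$$

The matrix $Y_0$ is traceless, since the $B_\mu$ are. In both situations, therefore, the extreme eigenvalues of $M(0)$ differ by at least $1/(2\sqrt n)$.

For $|E|\le2h$ we have $\|\Gamma(E)\|\le(1+1/q)\|\Gamma(0)\|$. So the first two derivatives of $M$ with respect to $T$ are $O^*(1)$.

The matrix $M(E_*)$ commutes with $J$ up to $O^*(\eta)$. For $M=H$ this follows from (12). In the other situation, replace $T(E_*)$ by $T^\circ$. By (11), each of the $q$ factors then at least halves the odd part, and $2^{-q}\le\eta$. It follows that $M(0)$ commutes with $J$ up to $O^*(\theta)$. In the second situation $M(0)=Y_0$, so in both we have

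$$M(E_*+JF)=JM(E_*+F)J+O^*(\theta)\quad\text{for }|F|\le h.$$

Read $M(0)$, obtaining $\hat\lambda$. Choose a unit eigenvector $y\in V$ of $M(0)$ whose eigenvalue $\lambda_y$ satisfies $|\lambda_y-\hat\lambda|\ge1/(4\sqrt n)$. Since $\bar v$ is an eigenvector of $M(0)$ up to $O^*(\theta)$, we have $|\langle y,\bar v\rangle|\lesssim\theta$. Thus

$$\psi(E)=\frac{(M(E)-\hat\lambda I)y}{\lambda_y-\hat\lambda}$$

satisfies the hypotheses of Lemma 3, and $\psi(0)=y$.

Furthermore, $M(E_*)\bar v=\lambda_*\bar v+O^*(\eta)$ with $\lambda_*=\hat\lambda+O^*(\theta^{1/4})$. Hence $|\langle\bar v,\psi(E_*)\rangle|\lesssim\eta+\theta^{5/4}\lesssim\eta$. Lemma 3 gives the required $c$, with $Pc=y$ and $|c|\lesssim1/\rho$.

*Case (b): $H(0)\succ I/2$ and $\|\Gamma(0)\|<5$.* All quantities are now taken at $E=0$. Put $Y=\Gamma(\bar v\bar v^T)$ and $\lambda=\sum_\mu\langle\bar v,B_\mu\bar v\rangle^2$. By (11) and (12),

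$$Y\bar v=\lambda\bar v+O^*(\theta),\qquad\frac1{2\ell}\le\lambda\le1,\qquad|Y|\le5.$$

We get a rough estimate of $\bar v$ from a Gaussian contraction, as in [17]. Let $Z=\sum_\mu\xi_\mu B_\mu$, with independent standard Gaussians $\xi_\mu$. The bound $\Pr(\|Z\|\ge r)\le2n\exp(-r^2/(2\|H\|))$ of [18, Theorem 4.1] shows that $\|Z\|\le r_0=\sqrt{2\ln4n}$ with probability at least $1/2$.

Translating a centrally symmetric set by a vector of length at most $t$ multiplies its Gaussian measure by at least $e^{-t^2/2}$, because $\cosh\ge1$. Use the translation $t(\langle\bar v,B_\mu\bar v\rangle)_\mu$, with $t=r_0/\kappa$ and a small constant $\kappa\le1/(8\ell)$. We obtain $\|Z/t-Y\|\le\kappa$ with probability at least $n^{-O(1)}$.

On this event, the eigenvectors of $Z/t$ with eigenvalue at least $1/(4\ell)$ span a space of dimension at most $1600\ell^2$, within distance $8\ell\kappa$ of $\bar v$. A uniform unit vector in that space is within $20\ell\kappa$ of $\bar v$ with probability $\Omega(1)$.

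To refine the estimate, let $\Phi(w)=\Gamma(ww^T)w$. At a unit vector $w$, its derivative

$$\Phi'(w)=\Gamma(ww^T)+2\sum_\mu B_\mu ww^TB_\mu$$

has Frobenius norm at most 7. If $|w-\bar v|\le r$, then

$$\lambda\bar v=\Phi(w)+\Phi'(w)(\bar v-w)+O(r^2)+O^*(\theta).$$

Let $V'$ be spanned by $\Phi(w)$ and the eigenvectors of $\Phi'(w)$ whose eigenvalues have modulus at least $1/(32\ell)$. Then $\dim V'=O(1)$. If $\Lambda\theta/4\le r\le20\ell\kappa$ and $\kappa$ is small enough, the last display gives $\operatorname{dist}(\bar v,V')\le r/8$.

Draw a uniform point in the ball of $V'$ of radius $2r$ around the projection of $w$, and normalize it. With probability $\Omega(1)$, the result is within $r/2$ of $\bar v$. At most $\log_2(1/\eta)$ such halvings reach $r\le\Lambda\theta/4=\Lambda^4\eta/4$. Since $|\bar v-v|\le2\epsilon$, this proves (b). □

### 3.4. The algorithm

A run starts with the normalization of Lemma 1, a fresh probe, and the matrix $G=0$. To *squeeze* means to take $c$ from Lemma 4, set $U=I-cc^T/2$, and replace $W$ by $UW$ and $G$ by $UGU$.

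**Stopping rule.** Before each step, test whether the dead samples span a hyperplane. If they do, return a normal to the corresponding columns of $X$.

**Phase I.** At each step, let $V$ be spanned by the eigenvectors of $G$ with eigenvalue less than 1.

1. If $\dim V=1$, go to Phase II.
2. Otherwise, if at least a fraction $\beta/4$ of the live samples are flat, squeeze.
3. Otherwise, apply Lemma 6 to the largest $T_\ell(0)$. In case (a), *cut*: replace $G$ by $G+cc^T$. In case (b), go to Phase II with $V=\operatorname{span}(w)$.

**Phase II.** Keep the line $V$ fixed and squeeze repeatedly.

A run is abandoned if an operation is undefined or if it exceeds $q^7$ steps.

**Proof of Theorem 1** Consider a run in which all readings are correct and procedure (b), if used, succeeds.

*The hypotheses of the lemmas persist.* In a squeeze, let $\zeta=|\langle c,v\rangle|\lesssim\eta/\Lambda$ and $r=\sqrt{1+3\zeta^2}$. The new quantities are

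$$v'=U^{-1}v/r,\qquad a'=rUa,\qquad\alpha'=\alpha/r.$$

Hence $|v'-v|\le2\zeta$, $|a'-v'|\le|a-v|+2\zeta$, and $\langle v',UGUv'\rangle\le\langle v,Gv\rangle$. Over $q^7$ steps, $v$ moves by at most $\eta$, while $|a-v|\le\eta$ and $\alpha\ge2\tau$ throughout. Active samples have $|x_t|\ge\alpha$, so they stay live. The state therefore stays regular.

A cut increases $\langle v,Gv\rangle$ by $O^*(\eta^2)$. So in Phase I,

$$\operatorname{dist}(v,V)^2\le\langle v,Gv\rangle\lesssim\eta^2,$$

which is below $\epsilon^2$. In Phase II, $\operatorname{dist}(v,V)\le\Lambda^4\eta/2+\eta\le\epsilon$.

Dead samples are silent. If they span a hyperplane, the output therefore extracts $s_1$. If they do not, (1) shows that at least $\Delta$ silent samples are live. Silent samples then form a fraction at least $\Delta/(\Delta+k)\ge\beta/2$ of the live ones. Thus Lemma 5 applies whenever step 3 is reached. In Phase II every silent sample satisfies $|Px|\le\epsilon|x|$, so Lemma 4 applies.

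*The run stops in time.* Let $\Psi=\sum_{\rm live}\ln(e|x_t|/\tau)$. Each term lies between 1 and $O(q^3)$. Since $|Ux|^2=|x|^2(1-\frac34\langle c,\bar x\rangle^2)$, a squeeze lowers $\Psi$ by at least

$$\tfrac38\sum_{\rm live}\langle c,\bar x_t\rangle^2=\Omega\big(\Psi/(n^2q^3)\big).$$

As $1\le\Psi\le O(Nq^3)$, the number of squeezes is $K_1=O(q^6)$.

A cut multiplies $\det(I+G)$ by $1+c^T(I+G)^{-1}c\ge3/2$, because $|Pc|=1$. A squeeze divides it by at most 4, because $I+UGU\succeq U(I+G)U$. The number $K_2$ of cuts thus satisfies

$$(3/2)^{K_2}4^{-K_1}\le(1+K_2\Lambda^6)^n.$$

Hence $K_2=O(q^6)$, and the run stops before its limit with a vector that extracts $s_1$.

*Such a run is likely enough.* Draw the randomness of procedure (b) in advance, independently of the probe and the readings. Along the path of correct readings, the input to (b) is determined by the data. So this randomness is favorable with probability at least $\eta^{O(1)}$. Fix a favorable choice.

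The correct projectors $\Pi_1,\dots,\Pi_m$, with $m\le(n+1)q^7$, now form a deterministic sequence. The probabilities of the successive readings telescope, so all are correct with probability

$$\mathbb E_z|\Pi_m\cdots\Pi_1z|^2\ge\frac1n|\Pi_m\cdots\Pi_1v_0|^2,$$

where $v_0$ is the initial $v$. By (9), (3) and the bound $|\bar v-v_0|\le2\epsilon+\eta$,

$$|\Pi_m\cdots\Pi_1v_0-v_0|\le\sum_i|\Pi_iv_0-v_0|\lesssim\Lambda^{-10}.$$

The probability is therefore at least $1/(4n)$.

A run thus succeeds with probability at least $\eta^{O(1)}$. It takes time $Nq^{O(1)}$, since all tensors have bounded order and their derivatives are explicit. Repeating it $\eta^{-O(1)}$ times, and adding the failure probabilities of Lemmas 1 and 2, proves the theorem. □

### 3.5. Extension to approximations of the $\ell_0$-norm

As stressed in [2], measured signals seldom contain exact zeros. Following that paper, let $\|y\|_0^{(\gamma)}$ count the entries of $y$ whose modulus exceeds $\gamma$.

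**Theorem 2 (Robust version).** *For each $\beta\in(0,1]$ there is a constant $C$ with the following property. Let $S$ have real entries in $[-1,1]$, and let $s_1$ have random signs. Let $\gamma,\xi\in(0,1)$ be given, and put $q=n+\lceil1/\gamma\rceil+\lceil1/\xi\rceil$. Suppose that $N\ge q^C$, that $|s_1|^2\ge\gamma^2N$, and that*

$$\|g^TS\|_0^{(\gamma)}\ge\|s_1\|_0+\beta N\quad\text{for every unit }g\text{ with }g_1=0.\tag{13}$$

*We observe $X=A(S+Z)$, where $Z$ may depend on the signs and has entries of modulus at most $q^{-C}$. Then, in time $Nq^C$ and with probability at least $1-2^{-q}$, one can list at most $q^C$ vectors, one of which satisfies*

$$\big|A^Tw/|A^Tw|-e_1\big|\le\xi.$$

**Proof** The matrix $\mathbb E[SS^T]/N$ is invariant under the sign change and has eigenvalues in $[\beta\gamma^2,n]$. Take $W=(XX^T/N)^{-1/2}$. Hoeffding's inequality and the last paragraph of the proof of Lemma 1 give $|a-v|\le\eta$ and $\|D\|,\|D^{-1}\|\lesssim1$.

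Declare every sample live. Replace $\rho|x|$ by $\rho$ in (4) and in the definition of flatness. Since $|x_t|\lesssim1$, the derivative bounds persist with $O^*$ in place of $O$. The proofs of (6) and Lemma 5 apply to the noiseless samples, with the sums in Lemma 2 now bounded by $\eta N$. For large $C$, the noise changes each $u_E$ by at most $\eta$. So both conclusions carry over to the observed samples, and Lemmas 3 and 6 apply to them unchanged.

We check that the hypothesis of Lemma 5 holds whenever $\dim V\ge2$. Take a unit vector $y\in V$ orthogonal to $\bar v$, and hence to $v$. The vector $g=D^Ty$ has $|g|\gtrsim1$ and $|g_1|=\alpha|\langle y,a-v\rangle|\lesssim\eta$. By (13), at least $\beta N$ silent samples have $|\langle y,x_t\rangle|\gtrsim1$. These are not flat.

Run Phase I without the stopping rule and without step 2. By the proof of Theorem 1, with probability at least $\eta^{O(1)}$ it ends with a line within $\Lambda^4\eta$ of $v$. Let $\pm w_0$ be the unit vectors of this line, and list $\pm W^Tw_0$. For one of the signs, $\pm D^Tw_0=\alpha e_1+O^*(\Lambda^4\eta)$, where $\alpha\gtrsim1$. Repetition completes the proof. □

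## 4. ILLUSTRATIVE EXAMPLE

Let $n\ge3$, $k=\lfloor N/3\rfloor$ and $b=2n\lceil\log_2N\rceil$. Choose any $k$ active instants, and set $s_n(t)=2^b$ for all $t$.

- At an active instant, let $(s_1,\dots,s_{n-1})(t)$ be an independent uniform point on the sphere of radius $2^b$, with coordinates rounded away from zero.
- At a silent instant, let $s_j(t)=t^{j-1}$ for $2\le j\le n-1$.

Conditionally on everything else, the signs of $s_1$ are uniform. Any $n-1$ silent columns are independent, by the Vandermonde determinant, so $\Delta=N-k-n+2$. When $N$ is a large enough power of $n$, Theorem 1 applies and $\Delta>k$. The sparsest listed output is then exactly $s_1$, up to scale.

All interferers have the same $\ell_0$-norm, so the conditions of [2] fail. Moreover, $2^{-b}S$ is entrywise within $N^{-n}$ of a matrix whose law is invariant under rotations of the first $n-1$ sources. Thus no criterion that is insensitive to perturbations of this size can locate $s_1$. The example also shows why the noisy setting needs a threshold condition such as (13).

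## 5. CONCLUSIONS

A difference in sparsity identifies a source without any independence assumption [2]. We have shown that, if this one source has random signs, every constant difference also makes it computable in polynomial time, given polynomially many informative samples. No probabilistic model is needed for its support, its magnitudes or the interference. We leave open whether the exponents can be made practical, and whether biased signs are enough.
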